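# Sensitivity Lower Bounds and Optimal Error Exponents for Output Perturbation of Linear Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study private kernel regression with $m$ samples and bounded labels, under a source condition of order $r>0$ and no capacity condition. We construct a kernel for which every estimator that is linear in the labels and has worst-case error $\lambda^{2r}$ has sensitivity at least of order $\min\{1,\lambda^{-3/2}/m\}$, up to logarithmic factors. This holds even after the estimator is projected onto the range of the labels. For $1/m\le\epsilon\le1$, we deduce the best worst-case error obtainable by adding centered, sample-independent noise to such an estimator so that each prediction is $\epsilon$-private. It is $m^{-2r/(2r+1)}+(m\epsilon)^{-4r/(3+2r)}$, up to a factor $\log m$. The exponent $4r/(3+2r)$ found by Nie and Wang for regularized least squares is therefore optimal among all linear smoothers, although a simple nonlinear estimator improves it to $2r/(1+r)$.

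**Keywords**

Differential Privacy, Output Perturbation, Linear Smoother, Sensitivity, Lower Bound

## 1. Introduction

A basic way to obtain differential privacy is to add noise to the output of a stable algorithm [1]. This was applied to regularized risk minimization in [2], and to functions in a reproducing kernel Hilbert space in [3]. For Lipschitz losses, the sensitivity of the regularized minimizer is $O(\lambda^{-1}/m)$ [2] [4]. For least squares regularization, Nie and Wang [5] obtain the larger bound $O(\lambda^{-3/2}/m)$. They project the estimator onto the range of the labels, add Laplace noise, and state a capacity-independent rate with exponent $\min\{1/2,\,4r/(3+2r)\}$. Later private least squares methods use steps that are nonlinear in the labels, such as a norm constraint [6] or the removal of large residuals [7]. The minimax lower bounds in [6] [8] [9] apply to all private algorithms, so they cannot decide whether such steps are needed.

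We show that a nonlinear step is needed when the noise is independent of the sample. For worst-case kernels and up to logarithms, no linear smoother improves the power $3/2$ in [5] (Theorem 1) or the exponent $4r/(3+2r)$ (Theorem 2). Both are improved by a nonlinear estimator (Theorem 3).

We use the learning model of [5] [10]. The input space $X$ is a compact metric space and $Y=[-1,1]$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. The excess least squares error of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel with $\sup_xK(x,x)\le1$. Write $\mathcal H_K$ for its Hilbert space, $K_x=K(x,\cdot)$, and $L_K$ for its integral operator on $L^2_{\rho_X}$. For $r>0$, put

$$\mathcal P_r(K)=\{\rho:\ f_\rho=L_K^rg\ \text{ for some } g \text{ with } \|g\|_\rho\le1\}.$$

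**Definition 1** *A linear smoother is an estimator of the form*

$$f_{\mathbf z}(x)=\sum_{i=1}^m w_i(x;x_1,\dots,x_m)\,y_i,$$

*where the weights $w_i$ are arbitrary measurable real functions.*

The weights may depend on $K$, $r$, $m$ and the privacy parameters, and $f_{\mathbf z}$ need not lie in $\mathcal H_K$. The class contains regularized least squares, all spectral filters, gradient descent on the square loss, nearest neighbor averages and local polynomials. It also contains versions of these that are reweighted or tuned using the inputs alone.

Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. We study the algorithm

$$f_{\mathbf z,\mathcal A}(x)=\pi(f_{\mathbf z}(x))+b_x, \tag{1}$$

where the noise $b_x$ is centered and independent of $\mathbf z$. Its law may depend on $x$. Two samples are *neighbors* if they differ in at most one pair $(x_i,y_i)$.

**Definition 2** *Algorithm (1) is pointwise $(\epsilon,\gamma)$-private if, for every $x$, all neighbors $\mathbf z,\mathbf z'$ and every Borel set $\mathcal O\subset\mathbb R$,*

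$$\Pr\{f_{\mathbf z,\mathcal A}(x)\in\mathcal O\}\le e^\epsilon\Pr\{f_{\mathbf z',\mathcal A}(x)\in\mathcal O\}+\gamma .$$

This is private prediction in the sense of [11]. It is the guarantee that the algorithm of [5] provides: its single Laplace variable protects each value, but cancels in the difference of two values. Privacy of the whole function implies Definition 2, so our lower bounds also cover that stronger requirement.

Below, $c$ and $C$ denote positive constants depending at most on $r$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

## 2. Sensitivity Inequalities

The sensitivity of the projected estimator at a point $x$ is

$$\Delta(x)=\sup_{\mathbf z,\mathbf z'\text{ neighbors}}\big|\pi(f_{\mathbf z}(x))-\pi(f_{\mathbf z'}(x))\big| .$$

The projection can hide large changes in $f_{\mathbf z}(x)$. For a linear smoother, it cannot hide large relative changes.

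**Lemma 1** *Consider a linear smoother and a point $x$ with $\Delta(x)\le\delta\le1/2$. Let $w,w'\in\mathbb R^m$ be the weight vectors at $x$ for two input sequences that differ in at most one position. Then $\max_i|w_i|\le\delta$, and for every $y\in\mathbb R^m$,*

$$|\langle w-w',y\rangle|\le2\delta\big(\|y\|_\infty+|\langle w',y\rangle|\big). \tag{2}$$

*Proof.* Comparing the zero label vector with the $i$th unit vector gives $|\pi(w_i)|\le\delta<1$, so $|w_i|\le\delta$.

For $y\neq0$, let $t=\max\{\|y\|_\infty,|\langle w,y\rangle|,|\langle w',y\rangle|\}$. The labels $y/t$ are admissible, and $\pi$ changes neither of the two resulting predictions. Hence

$$|\langle w-w',y\rangle|\le\delta t\le\delta\big(\|y\|_\infty+|\langle w',y\rangle|+|\langle w-w',y\rangle|\big).$$

Rearranging gives (2). ∎

The next standard estimate converts sensitivity into error.

**Lemma 2** *If (1) is pointwise $(\epsilon,\gamma)$-private with $0<\epsilon\le1$ and $0\le\gamma\le\epsilon/2$, then $\mathbb E b_x^2\ge\Delta(x)^2/(800\epsilon^2)$ for every $x$.*

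*Proof.* Suppose that two neighbors give projected values at distance $t>0$. Applying Definition 2 to half-lines shows that $b_x$ falls in any half-open interval $(u,u+t]$ with probability at most

$$1-e^{-\epsilon}(1-\gamma)\le\min\{3\epsilon/2,\ 1-1/(2e)\}.$$

If $\epsilon\le1/6$, take $k=\lfloor1/(6\epsilon)\rfloor\ge1/(12\epsilon)$. Then $\Pr\{|b_x|\ge kt\}\ge1/2$, so $\mathbb Eb_x^2\ge t^2/(288\epsilon^2)$. If $\epsilon>1/6$, then $\Pr\{|b_x|\ge t/2\}\ge1/(2e)$, so $\mathbb Eb_x^2\ge t^2/(8e)\ge t^2/(800\epsilon^2)$. Take the supremum over $t$. ∎

## 3. Lower Bound for Linear Smoothers

Our example has $N$ clusters of inputs in dimension $N$, each with an unknown center. To predict accurately at a point, a linear smoother must reconstruct the displacement of that point from its center. It therefore implicitly estimates an $N$-dimensional mean from about $m/N$ inputs. We show that suitable labels on the *other* clusters expose the instability of this estimate.

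### 3.1. Construction of the Example

We use the following form of [12, Theorem 4.4.5]. There is an absolute constant $C_0\ge1$ such that every $n\times N$ matrix $W$ with independent centered entries bounded by $2$ satisfies

$$\Pr\{\|W\|>C_0(\sqrt n+\sqrt N)\}\le2e^{-N}. \tag{3}$$

Fix $3\le N\le m$ and $0<a\le(24\log m)^{-1/2}$. With $e_j$ the standard basis of $\mathbb R^N$, define

$$X_N=\{1,\dots,N\}\times\{-1,1\}^N,\qquad \phi(j,v)=\tfrac1{\sqrt2}\big(e_j,\ v/\sqrt N\big),\qquad K_N(x,x')=\langle\phi(x),\phi(x')\rangle .$$

Then $K_N(x,x)=1$.

Let $P\in[-1,1]^{N\times N}$ have rows $p_j$. Under the distribution $\mu_P$ on $X_N$, the index $j$ is uniform and, given $j$, the vector $v$ has independent coordinates and mean $p_j$. For $x=(j,v)$ and $\beta\in\{-1,1\}^N$, put

$$\xi(x)=v-p_j,\qquad f_\beta(x)=\frac a{\sqrt N}\langle\beta,\xi(x)\rangle .$$

Hoeffding's inequality gives

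$$\mu_P\{|f_\beta|>1/2\}\le2e^{-1/(8a^2)}\le2m^{-3}. \tag{4}$$

Define $\rho_{P,\beta}$ by drawing $x$ from $\mu_P$ conditioned on $|f_\beta(x)|\le1/2$, and setting $y=f_\beta(x)+\sigma/2$ for an independent uniform sign $\sigma$. Then $|y|\le1$ and the regression function is $f_\beta$.

Call $P$ *regular* if $\|P\|\le2C_0\sqrt N$ and $\frac1N\sum_j(1-p_{jk}^2)\ge\frac12$ for every column $k$. Suppose the entries of $P$ are independent and uniform on $[-1,1]$. By (3) and Hoeffding's inequality,

$$\Pr\{P\text{ is not regular}\}\le2e^{-N}+Ne^{-N/18}. \tag{5}$$

**Lemma 3** *Let $c_0=1/(72C_0^2)$ and $N^2\ge2/c_0$. If $P$ is regular, $0<t\le1$ and $2a\le(c_0t/N)^r$, then $\rho_{P,\beta}\in\mathcal P_r(tK_N)$ for every $\beta$.*

*Proof.* For $u=(\alpha,\theta)\in\mathbb R^N\times\mathbb R^N$, put $\tilde\alpha=\alpha+P\theta/\sqrt N$. Separating the mean and variance within each cluster gives

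$$\int\langle u,\phi\rangle^2d\mu_P\ge\frac1{2N}\Big(\|\tilde\alpha\|^2+\frac12\|\theta\|^2\Big).$$

Also $\|u\|^2\le2\|\tilde\alpha\|^2+9C_0^2\|\theta\|^2$. Hence the integral is at least $2c_0\|u\|^2/N$. By (4), conditioning lowers it by at most $2m^{-3}\|u\|^2\le c_0\|u\|^2/N$.

The nonzero eigenvalues of $L_{tK_N}$ are those of $t\int\phi\phi^{\mathsf T}d\rho_X$, so they are at least $c_0t/N$. The range of $L_{tK_N}$ consists of the functions $\langle u,\phi\rangle$, and it contains $f_\beta$. Finally, $\int f_\beta^2d\mu_P\le a^2$, so $\|f_\beta\|_\rho\le2a$. Thus $\|L_{tK_N}^{-r}f_\beta\|_\rho\le2a(N/(c_0t))^r\le1$. ∎

### 3.2. Sensitivity of an Accurate Smoother

Write $\mathbb E^*$ for the average over $\rho=\rho_{P,\beta}$, where $\beta$ is uniform and $P$ is independent of $\beta$ and uniform among regular matrices.

**Proposition 1** *There are absolute constants $\eta\in(0,1)$ and $N_0$ with the following property. Let $N_0\le N\le m$ and $0<a\le(24\log m)^{-1/2}$. Suppose that a linear smoother on $X_N$ satisfies*

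$$\mathbb E^*\mathbb E_{\mathbf z}\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le\eta a^2 .$$

*Then $ma^2>N$, and*

$$\mathbb E^*\rho_X\{x:\Delta(x)>\delta\}\ge\eta,\qquad\text{where}\quad\delta=\frac{\eta}{\sqrt{\log m}}\min\Big\{1,\frac{N^{3/2}}m\Big\}.$$

*Proof.* We choose $\eta$ small and then $N_0$ large. All constants in this proof are absolute.

**Step 1. Accuracy constrains the weights.** Consider the experiment without conditioning. Draw $P$ with independent uniform entries, and then draw $x,x_1,\dots,x_m$ independently from $\mu_P$. Draw independent uniform signs $\beta_k$ and $\sigma_i$, and set $y_i=f_\beta(x_i)+\sigma_i/2$. The formula in Definition 1 makes sense for these real labels.

By (4) and (5), for large $N_0$ this experiment is within total variation distance $\eta$ of the one in the hypothesis, with $x$ as the test point. From now on, $\mathbb E$ and $\Pr$ refer to the experiment without conditioning.

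Write $x=(j,v)$, $x_i=(j_i,v_i)$, $\xi=\xi(x)$ and $\xi_i=\xi(x_i)$. Let $w$ be the weight vector at $x$. We have $\|\xi\|,\|\xi_i\|\le2\sqrt N$ and $\mathbb E\|\xi\|^2=2N/3$. Define

$$F=\sum_{i=1}^mw_i\xi_i,\qquad S^2=\frac{\|F-\xi\|^2}N+\frac{\|w\|^2}{4a^2},\qquad S\ge0 .$$

Given $P$ and the inputs,

$$U:=\frac{f_{\mathbf z}(x)-f_\beta(x)}a=\frac{\langle\beta,F-\xi\rangle}{\sqrt N}+\frac1{2a}\sum_i\sigma_iw_i$$

is a Rademacher sum with variance $S^2$ and fourth moment at most $3S^4$. By the Paley–Zygmund inequality, $U^2\ge S^2/2$ with conditional probability at least $1/12$.

When $|f_\beta(x)|\le1/2$, we have $|\pi(f_{\mathbf z}(x))-f_\beta(x)|\ge a\min\{|U|,1\}$, because $a\le1/2$. The hypothesis and the total variation bound therefore give $\mathbb E\min\{U^2,1\}\le2\eta$. Consequently

$$\mathbb E\min\{S^2,1\}\le48\eta. \tag{6}$$

**Step 2. The bound $ma^2>N$.** Let $Q^2=\sum_i\langle\xi_i,\xi\rangle^2$, so that $\mathbb EQ^2\le mN$. Then

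$$\|\xi\|^2\le\|\xi\|\,\|F-\xi\|+\|w\|Q\le S(2N+2aQ).$$

Since also $\|\xi\|^2\le4N$, we get $\|\xi\|^2\le\min\{S,1\}(4N+2aQ)$. By (6) and the Cauchy–Schwarz inequality,

$$2N/3\le\sqrt{48\eta}\,\big(4N+2a\sqrt{mN}\big).$$

For small $\eta$, this forces $ma^2>N$.

For the second assertion, let $\Omega=\{\Delta(x)\le\delta\}$. By the total variation bound, it suffices to prove $\Pr(\Omega^c)\ge2\eta$. Assume instead that $\Pr(\Omega^c)<2\eta$.

**Step 3. The other clusters reconstruct $\xi$.** Let $I=\{i:j_i=j\}$ and $n=|I|$, so that $\mathbb En=m/N$. Put

$$B=\sum_{l\notin I}w_l\xi_l,\qquad G=\max\{2\sqrt N,\|B\|\},\qquad\chi=\frac{2\sqrt N}G,\qquad V=\mathbf 1_\Omega\,\chi B .$$

On $\Omega$, the vector $V$ is the projection of $B$ onto a ball containing $\xi$, so $\|V-\xi\|\le\|B-\xi\|$. In all cases, $\|V-\xi\|\le4\sqrt N$.

Condition on $P$, $x$ and the indices $j_i$, and apply (3) to the matrix with rows $\xi_i$, $i\in I$. On $\Omega$, Lemma 1 gives $|w_i|\le\delta$. So on $\Omega$, outside an event of probability at most $2e^{-N}$,

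$$\|F-B\|\le C_0(\sqrt n+\sqrt N)\Big(\sum_{i\in I}w_i^2\Big)^{1/2}\le C_0\big(\delta n+\sqrt N\,\|w\|\big)\le C_0\big(\delta n+S\sqrt N\big).$$

We also have $\|F-\xi\|\le S\sqrt N$ and $\delta m/N\le\eta\sqrt N$. Together with (6), these give

$$\mathbb E\|V-\xi\|\le4\sqrt N\,(2\eta+2e^{-N})+(4+C_0)\sqrt N\,\mathbb E\min\{S,1\}+C_0\eta\sqrt N\le C\sqrt{\eta N}. \tag{7}$$

**Step 4. The vector $V$ is correlated with the inputs of cluster $j$.** Write $p=p_j$. Condition on all the inputs and on all rows of $P$ except $p$. This determines $V$, because the weights do not depend on $P$ and $B$ involves only the other clusters.

Each coordinate of $p$ has a uniform prior and $n+1$ observations. By Laplace's rule of succession, the conditional mean of $p$ is $(v+\sum_{i\in I}v_i)/(n+3)$. Hence $\sum_{i\in I}\xi_i$ and $3p-v$ have the same conditional mean, and

$$\mathbb E\sum_{i\in I}\langle V,\xi_i\rangle=\mathbb E\langle V,3p-v\rangle .$$

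Now $3p-v=2p-\xi$, so $\mathbb E\langle\xi,3p-v\rangle=-\mathbb E\|\xi\|^2=-2N/3$. Also $\|3p-v\|\le4\sqrt N$. By (7), for small $\eta$,

$$\Big|\mathbb E\sum_{i\in I}\langle V,\xi_i\rangle\Big|\ge\frac{2N}3-4C\sqrt\eta\,N\ge\frac N2. \tag{8}$$

**Step 5. Small sensitivity prevents this correlation.** Condition on $P$, $x$ and all the indices $j_l$. Assume that $\Omega$ holds, since otherwise $V=0$. Fix $i\in I$, replace $v_i$ by an independent copy, and mark the resulting quantities with primes. The vector $\xi_i$ is centered and independent of $V'$, so $\langle V',\xi_i\rangle$ has mean zero.

For $\theta\in\mathbb R^N$, define the label vector $y(\theta)$ by

$$y_l(\theta)=\langle\theta,\xi_l\rangle\quad(l\notin I),\qquad y_l(\theta)=0\quad(l\in I).$$

The replacement leaves $y(\theta)$ unchanged, and $\langle w,y(\theta)\rangle=\langle B,\theta\rangle$. By (2), for every $\theta$,

$$|\langle B-B',\theta\rangle|\le2\delta\big(\|y(\theta)\|_\infty+|\langle B',\theta\rangle|\big). \tag{9}$$

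Hold $B'$ and the vectors $\xi_l$, $l\notin I$, fixed. Let $\theta$ have independent centered coordinates, each confined to an interval of length $2$. Hoeffding's inequality gives $\Pr_\theta\{|y_l(\theta)|>t\}\le2e^{-t^2/(8N)}$. A union bound and integration then yield

$$\mathbb E_\theta\|y(\theta)\|_\infty^2\le8N(1+\log2m)\le16N\log m .$$

Also $\mathbb E_\theta\langle B',\theta\rangle^2\le\|B'\|^2$. So the right side of (9) has $L^2$ norm, with respect to $\theta$, at most

$$2\delta\big(4\sqrt{N\log m}+\|B'\|\big)\le\delta_1G',\qquad\text{where }\ \delta_1=6\delta\sqrt{\log m}\le\tfrac12 . \tag{10}$$

We apply this twice. First take $\theta$ to be a fresh vector of uniform signs. Then (9) and (10) give $\|B-B'\|\le\delta_1G'$, and hence $|G-G'|\le\delta_1G'$. It follows that $\chi\le2\chi'$ and $|\chi-\chi'|\le2\delta_1\chi'$. Therefore

$$|\langle V-V',\xi_i\rangle|\le2\chi'\big(|\langle B-B',\xi_i\rangle|+\delta_1|\langle B',\xi_i\rangle|\big).$$

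Next take $\theta=\xi_i$ in (9). This is allowed because (9) holds for every $\theta$, and $\xi_i$ is independent of $B'$ and of the other clusters. Integrating over $v_i$ and using (10), we obtain

$$\mathbb E_{v_i}|\langle V-V',\xi_i\rangle|\le4\delta_1\chi'G'=8\delta_1\sqrt N .$$

Sum over $i\in I$ and remove the conditioning:

$$\Big|\mathbb E\sum_{i\in I}\langle V,\xi_i\rangle\Big|\le\frac mN\cdot8\delta_1\sqrt N\le48\eta N .$$

For $\eta<1/96$, this contradicts (8). ∎

**Remark 1** Step 4 is a form of the fingerprinting identity of [13] [14]. There it is applied to a privately released mean. Here no mean is released, and the output is one projected scalar. The new ingredients are the clustered design, which forces a mean estimate into the weights, and the labels $y(\theta)$, which extract it in spite of the projection.

From now on, take $N_0$ large enough for Lemma 3 as well.

**Theorem 1** *Let $r>0$, $m\ge N_0$ and $1/m\le\lambda\le1$. There is a Mercer kernel $K$ on a finite set, with $K(x,x)=1$, for which the following holds. If a linear smoother satisfies*

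$$\sup_{\rho\in\mathcal P_r(K)}\mathbb E_{\mathbf z}\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le\frac{c\,\lambda^{2r}}{\log m},$$

*then, for some $\rho\in\mathcal P_r(K)$ and all $x$ in a set of $\rho_X$-measure at least $c$,*

$$\Delta(x)\ge\frac c{\sqrt{\log m}}\min\Big\{1,\frac1{\lambda^{3/2}m}\Big\}.$$

*Proof.* Take $K=K_N$ with

$$N=\max\{N_0,\lceil1/\lambda\rceil\},\qquad a^2=\frac{(c_0/N)^{2r}}{24\log m}. \tag{11}$$

Then $N\le m$ and $1/\lambda\le N\le N_0/\lambda$, so $c\lambda^{2r}/\log m\le a^2\le\lambda^{2r}$. By Lemma 3, every $\rho_{P,\beta}$ with $P$ regular belongs to $\mathcal P_r(K)$. Apply Proposition 1. ∎

## 4. Error Analysis for Output Perturbation

Since the noise is centered and independent of the sample,

$$\mathbb E\|f_{\mathbf z,\mathcal A}-f_\rho\|_\rho^2=\mathbb E_{\mathbf z}\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2+\int_X\mathbb Eb_x^2\,d\rho_X. \tag{12}$$

Section 3 shows that the two terms cannot both be small. We now give upper bounds for comparison and then determine the rate.

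### 4.1. Error Bounds for Two Iterations

Let $\psi$ be either the identity or the projection of $\mathbb R$ onto $[-2,2]$. With $s=1/(2\lambda m)$, $h=\lceil m/2\rceil$ and $g_0=0$, define

$$u_t=\psi(g_{t-1}(x_t))-y_t,\qquad g_t=g_{t-1}-su_tK_{x_t},\qquad f_{\mathbf z}=\frac1h\sum_{t=\lfloor m/2\rfloor}^{m-1}\psi(g_t). \tag{13}$$

When $\psi$ is the identity, this is averaged online least squares [15] [16], which is a linear smoother. The other choice is a one-pass variant of the iteration in [17]. The stability argument below is that of [18]. These techniques are known, and we include the proof to have the bounds for every $r>0$.

**Proposition 2** *Let $m\ge2$, $m^{-1/(2r+1)}\le\lambda\le1$ and $\rho\in\mathcal P_r(K)$. For either choice of $\psi$,*

$$\mathbb E_{\mathbf z}\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\lambda^{2r}.$$

*Moreover, $\sup_x\Delta(x)\le2/(\lambda^{3/2}m)$ when $\psi$ is the identity, and $\sup_x\Delta(x)\le3/(\lambda m)$ when $\psi$ is the projection.*

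*Proof.* Note that $s\le\lambda^{2r}/2\le1/2$.

*Sensitivity.* Since $\psi$ is nondecreasing and $1$-Lipschitz, each update is nonexpansive in $\mathcal H_K$. Replacing one observation therefore changes every iterate by at most $2s\sup|u_t|$ in norm. For the projection, $|u_t|\le3$. For the identity,

$$\|g_t\|_K^2\le\|g_{t-1}\|_K^2-2su_t(u_t+y_t)+s^2u_t^2\le\|g_{t-1}\|_K^2-\tfrac s2u_t^2+s .$$

Hence, for every sample, $\|g_t\|_K^2\le sm\le1/\lambda$ and $\sum_tu_t^2\le2m$. In particular $|u_t|\le2\lambda^{-1/2}$. Both sensitivity bounds follow.

*Error for the identity.* The mean $\bar g_t=\mathbb Eg_t$ satisfies $\bar g_t-f_\rho=-(I-sL_K)^tf_\rho$. For $t\ge\lfloor m/2\rfloor\ge m/3$,

$$\|\bar g_t-f_\rho\|_\rho\le\sup_{\omega\ge0}\omega^re^{-st\omega}\le C\lambda^r .$$

Let $T$ be $L_K$ acting on $\mathcal H_K$, and let $d_t=g_t-\bar g_t$. Then $d_t=(I-sT)d_{t-1}+s\zeta_t$, where $\zeta_t$ is $-u_tK_{x_t}$ minus its conditional mean given the past. The $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|_K^2\le\mathbb Eu_t^2$.

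The average of the $d_t$ over the range in (13) is $s\sum_iq_i(T)\zeta_i$. Here the polynomials $q_i$ satisfy $0\le q_i(\omega)\le\min\{1,1/(hs\omega)\}$ on $(0,1]$, so $\omega q_i(\omega)^2\le1/(hs)$. Using $\|g\|_\rho=\|T^{1/2}g\|_K$, the variance is at most

$$\frac{s^2}{hs}\sum_i\mathbb Eu_i^2\le4s\le2\lambda^{2r}.$$

*Error for the projection when $r\le1/2$.* Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. By spectral calculus, $\|f_\lambda-f_\rho\|_\rho^2+\lambda\|f_\lambda\|_K^2\le\lambda^{2r}$. Since $\psi(f_\rho)=f_\rho$, every function $g$ satisfies

$$2(\psi(g)-f_\rho)(g-f_\lambda)\ge(\psi(g)-f_\rho)^2-(f_\lambda-f_\rho)^2 .$$

Expand $\|g_t-f_\lambda\|_K^2$, take expectations, and sum over $t$. This gives

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\|\psi(g_t)-f_\rho\|_\rho^2\le2\lambda\|f_\lambda\|_K^2+\|f_\lambda-f_\rho\|_\rho^2+9s\le7\lambda^{2r}.$$

The claim follows by convexity.

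*Error for the projection when $r>1/2$.* Here $f_\rho$ has a representative in the unit ball of $\mathcal H_K$, so $\|\bar g_t\|_K\le1$. Run the linear iteration until the first time that $\|d_t\|_K>1$. Up to that time the two iterations agree, $\|\zeta_t\|_K\le6$, and

$$\|d_t\|_K^2\le\|d_{t-1}\|_K^2+2s\langle(I-sT)d_{t-1},\zeta_t\rangle_K+36s^2 .$$

The middle term is a martingale difference bounded by $12s$, and $s^2m\le\lambda^{2r-1}/4$.

If $\lambda^{2r-1}\le1/18$, Azuma's inequality bounds the probability of stopping by $\exp(-\lambda^{1-2r}/288)\le C\lambda^{2r}$. If there is no stopping, the two estimators coincide, and otherwise the squared error is at most $9$. If $\lambda^{2r-1}>1/18$, the bound $9$ alone suffices. ∎

### 4.2. Convergence Results

Let $\mathfrak R(K)$ be the infimum of

$$\sup_{\rho\in\mathcal P_r(K)}\mathbb E\|f_{\mathbf z,\mathcal A}-f_\rho\|_\rho^2$$

over all linear smoothers and all noise laws for which (1) is pointwise $(\epsilon,\gamma)$-private.

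**Theorem 2** *Let $r>0$, $m\ge N_0$, $1/m\le\epsilon\le1$ and $0\le\gamma\le\epsilon/2$. Put*

$$\Phi=\max\Big\{m^{-\frac{2r}{2r+1}},\ (m\epsilon)^{-\frac{4r}{3+2r}}\Big\}.$$

*Then*

$$\frac{c\,\Phi}{\log m}\le\sup_K\mathfrak R(K)\le C\,\Phi,$$

*where the supremum is over all compact metric spaces and all Mercer kernels on them with $\sup_xK(x,x)\le1$. Moreover, there is one such kernel $K_*$, independent of $r,m,\epsilon$ and $\gamma$, with $\mathfrak R(K_*)\ge c\,\Phi/(\log m)^{1+2r}$.*

*Proof.* Set $\lambda=\max\{m^{-1/(2r+1)},(m\epsilon)^{-2/(3+2r)}\}$, so that $\Phi=\lambda^{2r}$.

For the upper bound, use (13) with $\psi$ the identity, and add Laplace noise of scale $2/(\lambda^{3/2}m\epsilon)$. This is pointwise $(\epsilon,0)$-private. By (12) and Proposition 2, its error is at most $C\lambda^{2r}+8/(\lambda^3m^2\epsilon^2)\le C\Phi$.

For the lower bound, choose $N$ and $a$ by (11), and average (12) with $\mathbb E^*$. If the first term exceeds $\eta a^2$, we are done. Otherwise Proposition 1 applies.

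Its first conclusion gives $m\lambda^{2r}\ge ma^2>N\ge1/\lambda$. Thus $\lambda>m^{-1/(2r+1)}$, which forces $\lambda=(m\epsilon)^{-2/(3+2r)}$. Its second conclusion and Lemma 2 bound the averaged noise term from below by

$$\frac{\eta\delta^2}{800\epsilon^2}\ge\frac{\eta^3}{800\log m}\min\Big\{\frac1{\epsilon^2},\frac1{\lambda^3m^2\epsilon^2}\Big\}\ge\frac{\eta^3\lambda^{2r}}{800\log m}.$$

For the last assertion, let $X_*$ be the one-point compactification of the discrete space $\bigsqcup_{N\ge3}X_N$. It is compact and metrizable. Define $K_*=K_N/\log N$ on $X_N\times X_N$, and $K_*=0$ elsewhere. This kernel is positive semidefinite, and it is continuous because $1/\log N\to0$.

A private algorithm on $X_*$ restricts to one on $X_N$. Repeat the argument above with $t=1/\log N$ in Lemma 3 and with $a^2$ divided by $(\log N)^{2r}$. ∎

**Remark 2** The lower bound also holds if $\pi$ is omitted from (1), since $\pi$ increases neither the error nor the sensitivity. It is also a bound on the average error under a prior that does not depend on the algorithm. It therefore extends to smoothers that use an independent random seed, such as random features or sketches, provided privacy holds for each value of the seed.

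**Theorem 3** *Let $r>0$, $m\ge2$ and $1/m\le\epsilon\le1$. Use (13) with $\psi$ the projection and $\lambda=\max\{m^{-1/(2r+1)},(m\epsilon)^{-1/(1+r)}\}$. With Laplace noise of scale $3/(\lambda m\epsilon)$, algorithm (1) is pointwise $(\epsilon,0)$-private. For every $K$ with $\sup_xK(x,x)\le1$ and every $\rho\in\mathcal P_r(K)$,*

$$\mathbb E\|f_{\mathbf z,\mathcal A}-f_\rho\|_\rho^2\le C\max\Big\{m^{-\frac{2r}{2r+1}},\ (m\epsilon)^{-\frac{2r}{1+r}}\Big\}.$$

*Proof.* Privacy follows from the sensitivity bound in Proposition 2. The same proposition and (12) bound the error by $C\lambda^{2r}+18/(\lambda m\epsilon)^2\le C\lambda^{2r}$. ∎

### 4.3. Selection of $\epsilon$

The exponent $2r/(2r+1)$ is the usual capacity-independent exponent without privacy. Comparing exponents in Theorems 2 and 3 shows how small $\epsilon$ can be while preserving it.

**Corollary 1** *Let $\epsilon=m^{-\alpha}$ with $0\le\alpha<1$, and let $\gamma=0$. In the worst case over kernels, algorithm (1) with a linear smoother can attain the exponent $2r/(2r+1)$ if and only if*

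$$\alpha\le\frac{2r-1}{4r+2}.$$

*For every larger $\alpha$, the algorithm of Theorem 3 has a strictly better exponent than any linear smoother. It attains $2r/(2r+1)$ whenever $\alpha\le r/(2r+1)$.*

For $r<1/2$, linear smoothers therefore lose a power of $m$ even when $\epsilon=1$. For example, at $r=1/4$ their optimal exponent is $2/7$, while Theorem 3 gives $1/3$. At $r=1/2$, they cannot keep the exponent $1/2$ with any polynomially small $\epsilon$, while Theorem 3 keeps it down to $\epsilon=m^{-1/4}$.

## 5. Conclusions

Theorems 1 and 2 show how far the analysis of [5] can be taken without a capacity condition. At fixed $\epsilon$ and $r\le1/2$, no linear smoother with sample-independent centered noise has a better excess error exponent than $4r/(3+2r)$. For $r>1/2$, the exponent $1/2$ in [5] can be raised to $2r/(2r+1)$, but the privacy term keeps the exponent $4r/(3+2r)$. Projecting after the estimator is computed does not change these exponents. Projecting inside the iteration, as in Theorem 3, improves the privacy term.

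At $r=1/2$, the privacy term $(m\epsilon)^{-2/3}$ was already obtained in [6], under approximate privacy, by perturbing a minimizer constrained to a ball. The authors observe that the constraint is essential to their sensitivity bound. Theorem 2 shows that some nonlinearity is necessary, since every linear smoother is limited to $(m\epsilon)^{-1/2}$ up to a logarithm. Gaps between linear and nonlinear estimators are classical for spatially inhomogeneous function classes [19]. Here the gap is caused by privacy, because Proposition 2 attains the non-private exponent with a linear smoother.

The lower bounds concern worst-case kernels. They do not cover noise whose law depends on the sample, or tuning that uses the labels. The upper bounds protect one prediction at a time. We leave open whether the logarithmic factors in Theorems 1 and 2 can be removed.
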